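# The Cost of Linear Convergence for Finite Sums of Nonsmooth Black Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) variance-reduced methods can converge linearly on a sum of $n$ black-box functions of $d$ variables, provided every black box is smooth. When the black boxes are convex but nonsmooth, standard methods need about $\min\{nd^2,(n+d)^2\}$ function values per digit of accuracy. We show that the true cost is $d(n+d)$, up to factors logarithmic in $n$ and $d$. For $n\ge d$ this is the price of one finite-difference gradient of the sum, however nonsmooth or ill-conditioned the problem is. The upper bound is attained by a minibatch method that uses cheap passes of function values to decide which components to differentiate. The same method converges linearly, without restarts, for nonsmooth weakly convex components under the Polyak-Łojasiewicz condition. We also determine the convex complexity for every sparsity pattern. If component $i$ uses only the coordinates in $S_i$, the complexity is $\sum_i|S_i|+\sum_j\max_{i:j\in S_i}|S_i|$ up to logarithms, whether or not the pattern is known. The lower bounds hold for all randomized algorithms with exact function values.

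**Keywords:** Zeroth-order methods, Nonsmooth optimization, Variance reduction, Polyak-Łojasiewicz condition, Query complexity, Lower bounds

## 1 Introduction

This paper studies the composite problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x)+h(x),\tag{1}$$

where $h$ is a known convex function and each $f_i$ is a black box. One stochastic zeroth-order (SZO) query returns one value $f_i(x)$. The components may be nonsmooth and nonconvex. Hinge losses, absolute deviations and maxima of smooth classifier scores are typical examples.

Variance reduction was developed for this oracle by Liu et al (2018), Fang et al (2018), Huang et al (2019) and Ji et al (2019). Kazemi and Wang (2024) analyzed the proximal methods ZO-PSVRG+ and ZO-PSPIDER+ for general minibatch sizes, with an emphasis on large $n$ and on linear convergence under the Polyak-Łojasiewicz (PL) condition. In all these analyses the black boxes are smooth, and any nonsmoothness belongs to the known term $h$. Applications need not respect this division. The attack objective tested by Kazemi and Wang, for instance, has a hinge inside each component.

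Stochastic ZO methods do handle nonsmooth components, but their rates are sublinear (Duchi et al 2015; Shamir 2017; Pougkakiotis and Kalogerias 2022). A dimension-free linear rate is impossible even with subgradients (Woodworth and Srebro 2016). For convex problems, cutting-plane methods reach high accuracy with about $d^2$ values of $F$ per digit (Protasov 1996; Lee et al 2018), which means $nd^2$ queries. Applying them to the epigraph formulation costs about $(n+d)^2$. These bounds leave the following question: *How many function values does one digit of accuracy cost when the black boxes themselves are nonsmooth?*

For $n\ge d$, it turns out that the factor $d$ already paid for finite differences also covers the nonsmoothness. Table 1 compares the bounds.

### 1.1 Main Contributions

1) We give a minibatch method, ZO-PCVR, that minimizes convex sums with $O(d(n\log 2n+d)\log(1/\epsilon))$ queries (Corollary 2). Every randomized algorithm needs $\Omega(d(n+d)\log(1/\epsilon)/\log(2nd))$ queries at high accuracy (Theorem 6).

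2) For $\rho$-weakly convex components and PL constant $\lambda$, the same method converges linearly with an additional factor $1+\rho/\lambda$ (Theorem 3). No smoothness constant appears. We do not show that this additional factor is optimal.

3) Suppose $f_i$ is convex and depends only on a nonempty set $S_i$ of $d_i$ coordinates. Put

$$\mathcal C=\sum_{i=1}^nd_i+\sum_{j=1}^d\max_{i:\,j\in S_i}d_i,\tag{2}$$

where an empty maximum is zero. For every pattern, $\mathcal C$ queries are necessary and sufficient at high accuracy, up to logarithmic factors (Theorems 4 and 6). The upper bound does not require knowledge of the pattern. It also allows the average in (1) to be replaced by a maximum, a conditional value at risk, or another monotone convex aggregate.

**Table 1:** SZO queries per digit, up to logarithmic factors. S: $L$-smooth, NS: nonsmooth, C: convex, WC: weakly convex, SC: $\lambda$-strongly convex sum.

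| Method | Problem | Queries |
|---|---|---|
| ZO-PSVRG+ (Kazemi and Wang 2024) | S, PL | $d(n+n^{2/3}L/\lambda)$ |
| Allen-Zhu (2017) with finite differences | S, C, SC | $d(n+\sqrt{nL/\lambda})$ |
| Protasov (1996); Lee et al (2018) | NS, C | $nd^2$ |
| Epigraph cutting planes | NS, C | $(n+d)^2$ |
| Dong et al (2022); Ghadiri et al (2024), with finite differences | NS, C, sparse | $\sum_id_i^2$ |
| ZO-PCVR, and lower bound | NS, C | $d(n+d)$ |
| ZO-PCVR | NS, WC, PL | $d(n+d)(1+\rho/\lambda)$ |
| ZO-PDC, and lower bound | NS, C, sparse | $\mathcal C$ |

### 1.2 Implications and Relation to Earlier Work

When $n\ge d$, one digit of a convex problem costs as much as $O(\log 2n)$ snapshot gradients of ZO-SVRG. If each component also uses at most $k$ coordinates, then $\mathcal C\le2nk$. Up to logarithms, arbitrary convex black boxes then cost no more than linear ones.

The closest earlier work is Dong et al (2022), who minimize decomposable convex sums with $\tilde O(\sum_id_i)$ subgradients. Ghadiri et al (2024) gave a weighted version. Our second algorithm follows their principle that each answer should improve either an inner or an outer approximation. The new step is to pay for a gradient only in the outer case, and to bound that cost by (2).

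Running their method on the joint epigraphs of groups of $d$ components gives another route to the dense convex count $\tilde O(d(n+d))$. We have not seen this consequence stated. That route computes centroids in dimension $n+d$ and takes about $n+d$ sequential steps per digit. ZO-PCVR works in dimension $d$ and takes $O(d)$ iterations per digit.

ZO-PCVR draws on the table of SAGA (Defazio et al 2014), continuous exponential weights (Hazan et al 2007) and the descent test of bundle methods (Kiwiel 1990). Its preference for components with large residuals is in the spirit of Clarkson (1995).

For a single convex function, nearly quadratic exact-value lower bounds are due to Kerger (2026) and Zhang et al (2026); see also Dorn et al (2026). Xia and Yuan (2026) treat nonconvex stationarity. Peng et al (2026) hide a direction in the average of many components, as we also do. Our lower bounds are proved from scratch. They cover every sparsity pattern and, for dense sums, every further digit.

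## 2 Preliminaries

Norms are Euclidean, and $B(R)$ is the ball of radius $R$ about the origin. We count function queries only.

**Assumption 1** Each $f_i:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz and $\rho$-weakly convex, meaning that $\psi_i=f_i+\frac\rho2\|\cdot\|^2$ is convex. The case $\rho=0$ is allowed.

**Assumption 2** The domain $X$ of $h$ is a convex body of diameter at most $R$ that contains the initial point $0$. The function $h$ is convex and $G$-Lipschitz on $X$.

An $L$-smooth function is $L$-weakly convex, and so is a maximum of such functions. The constants $G$ and $R$ will appear only inside logarithms. Write

$$V=2GR+\rho R^2,\qquad \Delta=F(0)-F^*\le V.$$

The coordinate gradient estimator (CoordSGE) is

$$\hat\nabla\psi(y)=\sum_{j}\frac{\psi(y+\mu e_j)-\psi(y-\mu e_j)}{2\mu}e_j .$$

A *$\zeta$-cut* of a convex function $\psi$ at $y$ is an affine function $c$ with $c\le\psi$ on $B(R)$ and $c(y)\ge\psi(y)-\zeta$. Lemma 7 obtains such a cut from CoordSGE with $O(d)$ expected queries, for any $\zeta>0$.

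To measure convergence, define

$$\Phi_x(z)=F(z)+\rho\|z-x\|^2,\qquad \mathcal G(x)=F(x)-\min_z\Phi_x(z).$$

If $\rho=0$, then $\mathcal G(x)=F(x)-F^*$. If $\rho>0$, then $\Phi_x$ is $\rho$-strongly convex, and its minimizer $p(x)$ satisfies

$$\tfrac\rho2\|x-p(x)\|^2\le\mathcal G(x).\tag{3}$$

The vector $2\rho(x-p(x))$ is the gradient of the Moreau envelope. It is the usual replacement for the gradient mapping when the components are nonsmooth (Davis and Drusvyatskiy 2019).

**Definition 1** For $\rho>0$, a point $x$ is $\epsilon$-stationary if $\|2\rho(x-p(x))\|^2\le\epsilon$.

## 3 ZO Proximal Centroid Method with Variance Reduction (ZO-PCVR)

A pass of function values costs $n$ queries, whereas a pass of gradients costs about $nd$. An epoch can therefore afford $d$ passes of values. We use them to find the components whose stored linear models are inaccurate.

The method stores a center $x$, a convex set $K\subseteq X$, a gap bound $\delta$, and a table of affine functions $\ell_i\le\psi_i$ on $X$. Bars on $\ell$ and $r$ denote averages over $i=1,\dots,n$. Define

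$$\underline\Phi_x(z)=\bar\ell(z)+h(z)+\rho\|z-x\|^2-\tfrac\rho2\|z\|^2,$$

$$r_i=\psi_i-\ell_i,\qquad r_0=\underline\Phi_x-F(x)+\delta .$$

The function $\underline\Phi_x$ is a known convex minorant of $\Phi_x$, and

$$r_0+\bar r=\Phi_x-F(x)+\delta.\tag{4}$$

At the inner iterate $y_t$, we draw a minibatch $I_t$ of $b$ independent indices with probabilities

$$p_{t,i}=\frac1{2n}\Big(1+\frac{r_i(y_t)}{\bar r(y_t)}\Big),\tag{5}$$

or uniformly if $\bar r(y_t)=0$. Sums over $I_t$ count multiplicities. For each sampled index we compute a $(\delta/16)$-cut $c_{t,i}$ of $\psi_i$ at $y_t$, and set

$$a_t=\frac1b\sum_{i\in I_t}\frac{c_{t,i}-\ell_i}{np_{t,i}},\qquad L_t=r_0+\max\{a_t,0\}.\tag{6}$$

The slope of $\bar\ell+a_t$ is a variance-reduced gradient estimate. Instead of stepping along it, the method penalizes $K$ by $L_t$ and moves to the new centroid.

After $m$ iterations, put

$$\bar L=\frac1m\sum_{t=1}^mL_t,\qquad W_i=\frac1{mb}\sum_{t=1}^m\frac{N_{t,i}}{p_{t,i}},$$

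where $N_{t,i}$ is the multiplicity of $i$ in $I_t$. The algorithm uses the following two updates.

**Descent update at $y$.** If $\rho=0$, set $x\leftarrow y$ and $\delta\leftarrow3\delta/4$. If $\rho>0$, set

$$K\leftarrow X\cap\big(y+400(K-y)\big)\cap\big(y+B(15\sqrt{\delta/\rho})\big),$$

and then set $x\leftarrow y$ and $\delta\leftarrow500\delta$.

**Table update.** Choose $\theta\in[0,1]^m$ such that $r_0+\frac1m\sum_t\theta_ta_t\ge\delta/400$ on $K$. Set

$$\ell_i\leftarrow\ell_i+\frac1{2mb}\sum_{t=1}^m\frac{\theta_tN_{t,i}}{p_{t,i}}(c_{t,i}-\ell_i),\qquad\delta\leftarrow\Big(1-\frac1{800}\Big)\delta.\tag{7}$$

**Algorithm 1** ZO-PCVR

1. **Input:** tolerance $\tau$, minibatch size $b$, epoch length $m$.
2. **Initialize:** $x=0$, $K=X$, $\delta=V$ and $\ell_i\equiv f_i(0)-GR$.
3. If $\delta\le\tau$, **output** $\hat x=x$. Otherwise start an epoch.
4. For $t=1,\dots,m$:
   - Let $y_t$ be the centroid of the density on $K$ proportional to $\exp(-\frac4\delta\sum_{s<t}L_s)$.
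   - Query $f_1(y_t),\dots,f_n(y_t)$.
   - If $\Phi_x(y_t)\le F(x)-\delta/4$, make the descent update at $y_t$ and go to line 3.
   - Otherwise compute $L_t$ by (5) and (6).
5. If $\max_iW_i>2$, go to line 3.
6. If $\min_K\bar L\ge\delta/400$, make the table update. Otherwise set $K\leftarrow K\cap\{\bar L\le4\delta\}$. Go to line 3.

## 4 Convergence Analysis for ZO-PCVR

**Theorem 1** *Suppose Assumptions 1 and 2 hold. Let $0<\tau\le V$, $b\ge1$ and*

$$m\ge\max\{300d,\ 6n\ln(8n)/b\}.$$

*The output of Algorithm 1 always satisfies $\mathcal G(\hat x)\le\tau$. Each epoch uses $O(m(n+bd))$ expected queries. The expected number of epochs is $O(\ln(2V/\tau))$ if $\rho=0$, and $O(D+\ln(2V/\tau))$ if $\rho>0$. Here $D$ is any deterministic bound on the number of descent updates, and one may take $D=4\Delta/\tau$.*

The proof never bounds the variance of a gradient. Such a bound would not help, because gradients on opposite sides of a kink stay far apart however close the iterates are.

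Instead, the two halves of (5) have separate roles. The half proportional to $r_i(y_t)$ makes the penalty large at $y_t$. The uniform half keeps the weights $W_i$ bounded, so the average penalty is at most twice the true residual at all points simultaneously.

**Corollary 2** *Take $m=300d$ and $b=\lceil n\ln(8n)/(50d)\rceil$, and write*

$$\mathcal Q=d\big(n\ln(2n)+d\big).$$

*If $\rho=0$ and $\epsilon\le V$, Algorithm 1 finds $\hat x$ with $F(\hat x)-F^*\le\epsilon$ using $O(\mathcal Q\ln(2V/\epsilon))$ expected queries. If $\rho>0$ and $\epsilon\le\rho V$, it finds an $\epsilon$-stationary point using $O(\mathcal Q[\rho\Delta/\epsilon+\ln(2\rho V/\epsilon)])$ expected queries.*

With these parameters, the arithmetic involving the $n$ components is $O(d)$ per query. The centroids and the choice of $\theta$ involve only the aggregated functions (6) on $\mathbb R^d$.

Exact centroids are not essential. The proof only needs each halfspace containing $y_t$ to have mass at least $1/3$. Such points can be found by sampling (Bertsimas and Vempala 2004; Lovász and Vempala 2007).

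## 5 Convergence Under PL Condition

Let $\partial F(x)=\partial(F+\frac\rho2\|\cdot\|^2)(x)-\rho x$. We use the PL condition in the form

$$\operatorname{dist}(0,\partial F(x))^2\ge2\lambda\,(F(x)-F^*),\qquad x\in X.\tag{8}$$

For smooth components, the gradient mapping has norm at most $\operatorname{dist}(0,\partial F(x))$. Hence the condition used by Kazemi and Wang (2024) implies (8).

**Theorem 3** *Suppose Assumptions 1 and 2 and condition (8) hold.* *Let $\kappa=\rho/\lambda$ and $0<\epsilon\le V$. With the parameters of Corollary 2 and $\tau=\epsilon/(3+4\kappa)$, the output of Algorithm 1 satisfies* $F(\hat x)-F^*\le\epsilon$. *The expected number of queries is*

$$O\Big(d\big(n\ln(2n)+d\big)(1+\kappa)\ln\frac{2V}\epsilon\Big).$$

**Remark 1** The constant $\lambda$ enters only the stopping tolerance. The table and the set $K$ are carried from one center to the next. Solving each proximal subproblem from scratch would introduce a second factor $\log(1/\epsilon)$.

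## 6 ZO Primal-Dual Centroid Method (ZO-PDC)

We now take $\rho=0$, let $f_i$ depend only on $x_{S_i}$, and consider

$$\min_{x\in X}F(x)=\Psi\big(x,f_1(x),\dots,f_n(x)\big).\tag{9}$$

**Assumption 3** The function $\Psi$ is known, continuous and convex on $X\times\mathbb R^n$. It is nondecreasing in each of its last $n$ arguments, and $\Psi(x,s+\alpha\mathbf 1)\le\Psi(x,s)+\alpha$ for $\alpha\ge0$.

Problem (1) is the case $\Psi(x,s)=h(x)+\frac1n\sum_is_i$. After rescaling and $n$ initial queries, we may assume $G=R=1$ and $f_i(0)=0$.

The method tests a level $\nu$ with accuracy $\delta\le1/2$. Put $\zeta=\delta/(4n)$ and $r=\zeta/(d+3)$.

A *localizer* consists of convex sets $K_k\subseteq\mathbb R^{D_k}$, weights $w_k>0$, and a fixed compact convex set $\mathcal Z\subseteq\prod_k\mathbb R^{D_k}$. Each block starts as $K_k=[-3,3]^{D_k}$. The localizer is *alive* if some $z\in\mathcal Z$ satisfies $z_k+[-r,r]^{D_k}\subseteq K_k$ for every $k$. Its *center* is a maximizer over $\mathcal Z$ of

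$$\sum_kw_kH_k(z_k),\qquad H_k(z)=\inf_\theta\,\ln\int_{K_k}e^{\langle\theta,u-z\rangle}\,du.\tag{10}$$

Let $P=\{(x,s)\in X\times[-2,2]^n:\Psi(x,s)\le\nu\}$. We use two localizers.

- **Primal.** There is one block for each nonempty class $\mathcal I_k=\{i:2^{k-1}<d_i\le2^k\}$. It has weight $2^k$ and coordinates $(x_{U_k},s_{\mathcal I_k})$, where $U_k=\bigcup_{i\in\mathcal I_k}S_i$. The set $\mathcal Z$ is the image of $P$ in these coordinates.
- **Dual.** There is one block of weight $1$ for each component. Its coordinates are a scalar $\alpha_i$ and the $d_i+1$ coefficients of an affine function $\ell_i$ of $x_{S_i}$. The set $\mathcal Z$ consists of the points of the initial cubes for which $\sum_i(\ell_i(x)-\alpha_is_i)\ge0$ on $P$.

Let $\Theta_i$ be the set of affine functions $\ell$ of $x_{S_i}$ with $\|\nabla\ell\|\le1$, with $\ell(0)\in[-2,0]$, and with $\ell(y)\le f_i(y)$ at each point $y$ tested for component $i$ below. Define $u_i=\max_{\ell\in\Theta_i}\ell$ and $u=(u_1,\dots,u_n)$.

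**Algorithm 2** ZO-PDC, test of level $\nu$

1. While both localizers are alive:
   - Let $(y,s)\in P$ represent the primal center, and let $(\alpha,\ell)$ be the dual center.
   - Choose $i$ with $\ell_i(y)\ge\alpha_is_i$, and query $f_i(y)$.
   - If $f_i(y)\le s_i+\zeta$, intersect dual block $i$ with $\{(\alpha',\ell'):\ell'(y)\le\alpha's_i\}$.
   - Otherwise compute a $\zeta$-cut $c$ of $f_i$ at $y$ in the coordinates $S_i$. Intersect the primal block containing $i$ with $\{(x',s'):c(x')\le s_i'\}$.
2. If the primal localizer is not alive, **output** the bound $F^*>\nu-\delta$.
3. Otherwise **output** a minimizer of $\Psi(x,u(x))$ over $X$.

## 7 Convergence Analysis for ZO-PDC

**Theorem 4** *Suppose Assumptions 1 and 3 hold with $\rho=0$, and $X$ is as in Assumption 2. For $0<\epsilon\le GR$, bisection with Algorithm 2 finds an $\epsilon$-minimizer of (9) using*

$$O\Big(\mathcal C\ln^2\frac{2ndGR}\epsilon\Big)$$

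*expected queries.*

The dual localizer has dimension of order $\sum_id_i$, but each of its updates costs one query. Primal updates need finite differences, but there are fewer of them because components share coordinates.

**Corollary 5** *For any $\beta\in(0,1)$, the same query bound holds when the sets $S_i$ are unknown, with failure probability at most $\beta$.*

Algorithm 2 computes in a space whose dimension grows with $n$. Its purpose is to establish the query complexity. Corollary 5 uses queries far outside $X$.

## 8 Lower Bounds

An algorithm may now be randomized, query any component anywhere in $\mathbb R^d$, and process exact real values without restriction.

**Theorem 6** *There are absolute constants $c,C>0$ with the following property. Let $\rho=0$ and $\epsilon\le GR(2nd)^{-C}$. Suppose an algorithm finds an $\epsilon$-minimizer of (1) with probability at least $2/3$ on every instance under consideration.*

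*(a) For every prescribed pattern $(S_i)$, it needs at least $c\,\mathcal C$ expected queries on some instance with that pattern.*

*(b) If $S_i=\{1,\dots,d\}$ for all $i$, it needs at least*

$$c\,d(n+d)\,\frac{\ln(GR/\epsilon)}{\ln(2nd)}$$

*expected queries on some instance, even when $h$ is the indicator of a ball.*

Part (b) shows that the cost $d(n+d)$ recurs as the accuracy increases. It cannot be paid once as a preprocessing cost.

## 9 Conclusion

The function query complexity of high-accuracy convex finite-sum minimization is given by (2), up to logarithmic factors. In the dense case it is $d(n+d)$ per digit. A variance-reduced method attains this cost without smoothness and retains linear convergence on weakly convex PL problems. The remaining logarithmic gaps and the optimal dependence on $\rho/\lambda$ are not settled here. We have not optimized the constants or tested the methods numerically.

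## Supplemental Materials

Besides the minimax theorem and the usual martingale tail bounds, we use three known facts.

- **(F1)** Under a log-concave density, every halfspace containing the centroid has probability at least $1/e$ (Lovász and Vempala 2007).
- **(F2)** Linear images of log-concave laws are log-concave. A log-concave law on $\mathbb R$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ (Lovász and Vempala 2007).
- **(F3)** For a convex body $K_k$, the function $H_k$ in (10) is concave, upper semicontinuous, and finite exactly on the interior of $K_k$. At an interior point $z$, the infimum is attained at $\theta=-\nabla H_k(z)$. The density on $K_k$ proportional to $e^{\langle\theta,u\rangle}$ then has centroid $z$ (Bubeck and Eldan 2015).

The first lemma is a certified version of the random-point finite differences of Lee et al (2018).

**Lemma 7** *Let $\psi:\mathbb R^k\to\mathbb R$ be convex and $G'$-Lipschitz on $B(2R)$. For $y\in B(R)$ and $\zeta>0$, a $\zeta$-cut $c$ with $\|\nabla c\|_\infty\le G'$ can be found with at most $4k+2$ expected queries.*

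*Proof* We may assume $\zeta\le G'R$. Put

$$a=\frac{\zeta}{4G'\sqrt k},\qquad \eta=\frac\zeta{8R},\qquad\mu=\frac{\eta a}{kG'}.$$

Draw $y'$ uniformly from $y+[-a,a]^k$. With $2k+1$ queries, compute $\hat g=\hat\nabla\psi(y')$ and

$$E=\sum_{j=1}^k\frac{\psi(y'+\mu e_j)+\psi(y'-\mu e_j)-2\psi(y')}{2\mu}.$$

Each coordinate of a subgradient $g$ at $y'$ lies between the backward and forward difference quotients. Thus $\|g-\hat g\|\le E$.

Integrate the $j$th numerator over the $j$th coordinate of $y'$. The integral reduces to two integrals of first differences over intervals of length $\mu$, so it is at most $2G'\mu^2$. Hence $\mathbb EE\le kG'\mu/(2a)=\eta/2$.

Repeat until $E\le\eta$, which takes at most two trials in expectation. Set

$$c(z)=\psi(y')+\langle\hat g,z-y'\rangle-3R\eta .$$

Since $\|y'-y\|\le R/4$, we have $c\le\psi$ on $B(R)$. Moreover,

$$c(y)\ge\psi(y)-2G'a\sqrt k-4R\eta=\psi(y)-\zeta .$$

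Each difference quotient has magnitude at most $G'$. □

### Convergence Analysis for ZO-PCVR

**Lemma 8** *At every visit to line 3 of Algorithm 1, we have $\ell_i\le\psi_i$ on $X$ and*

$$\underline\Phi_x\ge F(x)-\delta\ \text{ on }K,\tag{S1}$$

$$\{z\in X:\Phi_x(z)\le F(x)+\tau\}\subseteq K.\tag{S2}$$

*These imply $\mathcal G(x)\le\delta$ and $\operatorname{vol}K\ge(\tau/V)^d\operatorname{vol}X$.*

*Proof* We first derive the two consequences. By (S2), $K$ contains a minimizer of $\Phi_x$, so (S1) gives $\mathcal G(x)\le\delta$. Also $\Phi_x\le F(x)+V$ on $X$. By convexity and (S2), $K$ contains $x+(\tau/V)(X-x)$.

The invariants hold initially by the Lipschitz bounds. We check each update, using $\tau<\delta$.

*Shrinking $K$.* On $X$ we have $c_{t,i}-\ell_i\le r_i$ and $r_i\ge0$. On $K$ we also have $r_0\ge0$. Since every $W_i\le2$, identity (4) gives

$$\bar L\le r_0+\frac1n\sum_iW_ir_i\le2\big(\Phi_x-F(x)+\delta\big)\quad\text{on }K.$$

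The right side is at most $4\delta$ on the sublevel set in (S2). That set is therefore retained.

*Table update.* We can write

$$\bar L(z)=\max_{\theta\in[0,1]^m}\Big\{r_0(z)+\frac1m\sum_t\theta_ta_t(z)\Big\}.$$

The minimax theorem supplies the required $\theta$. The coefficients of the cuts in (7) sum to at most $W_i/2\le1$. Each new $\ell_i$ is thus a convex combination of minorants of $\psi_i$.

The average $\bar\ell$ changes by $\frac1{2m}\sum_t\theta_ta_t$, and on $K$,

$$r_0+\frac1{2m}\sum_t\theta_ta_t\ge\frac{r_0}2+\frac\delta{800}\ge\frac\delta{800}.$$

This is (S1) for the new table and the new $\delta$.

*Descent update.* If $\rho=0$, both invariants follow at once from $F(y)\le F(x)-\delta/4$.

Let $\rho>0$, and put $a=\sqrt{\delta/\rho}$ and $p=p(x)$. The values of $\Phi_x$ at $x$ and $y$ are within $\delta$ of its minimum. Both points are therefore within $\sqrt2a$ of $p$, and $\|x-y\|\le3a$. We also have

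$$\Phi_x(z)=\Phi_y(z)+2\rho\langle z-y,y-x\rangle+\rho\|y-x\|^2,\tag{S3}$$

and the same identity holds for $\underline\Phi_x$ and $\underline\Phi_y$.

Suppose $\Phi_y(z)\le F(y)+\tau$, and let $s=\|z-y\|/a$. By (S3),

$$\Phi_x(z)\le\Phi_x(y)+(1+6s)\delta .$$

If $s\ge\sqrt2$, strong convexity gives $(s-\sqrt2)^2/2\le2+6s$. Hence $s\le15$ and $\Phi_x(z)\le\Phi_x(y)+91\delta$. By convexity,

$$\Phi_x\big(y+(z-y)/400\big)\le\Phi_x(y)+\delta/4\le F(x).$$

This point belongs to the old $K$, so $z$ belongs to the new $K$. This proves (S2).

Now let $z$ be any point of the new $K$. Then $z'=y+(z-y)/400$ lies in the old $K$. Convexity and $\underline\Phi_x(y)\le F(x)$ give

$$\underline\Phi_x(z)\ge400\,\underline\Phi_x(z')-399\,\underline\Phi_x(y)\ge F(x)-400\delta .$$

The last two terms of (S3) sum to at most $99\delta$. Therefore $\underline\Phi_y(z)\ge F(y)-500\delta$, which is (S1). □

Call an epoch *productive* if it makes a descent update, makes a table update, or multiplies the volume of $K$ by at most $e^{-d}$.

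**Lemma 9** *Conditionally on the past, each epoch is productive with probability at least $3/4$.*

*Proof* Consider an iteration at which the descent test fails. By (4), $r_0(y_t)+\bar r(y_t)>3\delta/4$. The variable

$$\hat r=\frac1b\sum_{i\in I_t}\frac{r_i(y_t)}{np_{t,i}}$$

has conditional mean $\bar r(y_t)$ and lies in $[0,2\bar r(y_t)]$. Hence $\hat r\ge\bar r(y_t)/2$ with conditional probability at least $1/3$. Call the iteration *good* in this case. Since $np_{t,i}\ge1/2$, a good iteration satisfies

$$L_t(y_t)\ge r_0(y_t)+\hat r-\delta/8\ge\delta/4 .$$

Let $Z_t=\int_K\exp(-\frac4\delta\sum_{s\le t}L_s)$, so that $Z_0=\operatorname{vol}K$. Each $L_t$ is convex and nonnegative on $K$, so $Z_t\le Z_{t-1}$. In a good iteration, convexity gives $L_t\ge\delta/4$ on the part of $K$ in some halfspace through $y_t$. By (F1),

$$Z_t\le\Big(1-\frac{1-e^{-1}}3\Big)Z_{t-1}\le e^{-1/5}Z_{t-1}.\tag{S4}$$

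We exclude two events. For this purpose, complete any epoch interrupted by a descent update with dummy good iterations and uniform draws.

First, by Hoeffding's inequality, fewer than $m/4$ iterations are good with probability at most $e^{-m/72}<1/8$.

Second, $mbW_i/(2n)$ is a sum of $mb$ adapted variables in $[0,1]$, each with conditional mean $1/(2n)$. The Chernoff bound gives

$$\Pr\big(\max_iW_i>2\big)\le ne^{-mb/(6n)}\le1/8 .$$

Suppose neither event occurs and the epoch makes no descent or table update. Then some $z_0\in K$ has $\bar L(z_0)<\delta/400$, and $K$ is replaced by $K^+=K\cap\{\bar L\le4\delta\}$. By convexity, $\bar L\le\delta/200$ on the subset $z_0+(K^+-z_0)/1600$ of $K$. Together with (S4), this yields

$$1600^{-d}e^{-m/50}\operatorname{vol}K^+\le Z_m\le e^{-m/20}\operatorname{vol}K .$$

Since $m\ge300d$ and $\ln1600<8$, we obtain $\operatorname{vol}K^+\le e^{-d}\operatorname{vol}K$. □

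#### Proof of Theorem 1

*Proof* The output guarantee follows from Lemma 8. Each iteration uses $n$ values and at most $b$ cuts. Lemma 7, applied with $G'=G+2\rho R$, gives the cost of an epoch.

Suppose $\rho>0$. Let $T_1$ count the table updates and $T_2$ the productive epochs that only shrink $K$. A descent update multiplies $\delta$ by $500$ and the volume by at most $400^d$. No other update increases either quantity. Every epoch starts with $\delta>\tau$, and Lemma 8 bounds the volume from below. Consequently,

$$T_1\le1+800\big(\ln(V/\tau)+D\ln500\big),\qquad T_2\le\ln(V/\tau)+D\ln400 .$$

Each descent update lowers $F$ by at least $\tau/4$, so $D=4\Delta/\tau$ is valid.

If $\rho=0$, descent updates reduce $\delta$ by a constant factor and leave $K$ unchanged. The number of productive epochs is then $O(\ln(2V/\tau))$.

In both cases Lemma 9 bounds the expected number of epochs by $4/3$ times the bound on productive epochs. □

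#### Proof of Corollary 2

*Proof* The parameters satisfy the condition of Theorem 1, and $m(n+bd)=O(\mathcal Q)$. Take $\tau=\epsilon$ in the convex case. In the other case take $\tau=\epsilon/(8\rho)$ and use (3). □

#### Proof of Theorem 3

*Proof* Corollary 2 covers $\rho=0$. For $\rho>0$ and $p=p(x)$, optimality gives $2\rho(x-p)\in\partial F(p)$. By (8) and (3),

$$F(x)-F^*\le\mathcal G(x)+\Big(\rho+\frac{2\rho^2}\lambda\Big)\|x-p\|^2\le(3+4\kappa)\,\mathcal G(x).\tag{S5}$$

This proves the accuracy claim.

A descent update lowers $F$ by at least $\delta/4\ge\mathcal G(x)/4$. By (S5), it multiplies $F-F^*$ by at most $1-1/(12+16\kappa)$. After $O((1+\kappa)\ln(2V/\epsilon))$ such updates, the gap is at most $\epsilon$. At most $4\epsilon/\tau=12+16\kappa$ further descent updates can occur. Theorem 1 completes the proof. □

### Convergence Analysis for ZO-PDC

**Lemma 10** *Suppose a localizer is updated only while alive. Each update intersects one block $K_k$ with a closed halfspace whose interior misses the $k$th part of the center. If that update is charged $w_k$, the total charge is at most $4\ln(3/r)\sum_kw_kD_k$.*

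*Proof* Let $\mathcal P$ be the maximum in (10), let $z$ be the center, and put $\theta_k=-\nabla H_k(z_k)$. Optimality gives

$$\sum_kw_k\langle\theta_k,z'_k-z_k\rangle\ge0\qquad(z'\in\mathcal Z).$$

The updated blocks $K'_k$ and functions $H'_k$ satisfy

$$H'_k(z'_k)\le\ln\int_{K'_k}e^{\langle\theta_k,u-z_k\rangle}du-\langle\theta_k,z'_k-z_k\rangle .$$

By (F1) and (F3), the integral for the modified block shrinks by a factor of at most $1-1/e$. Summing with weights shows that $\mathcal P$ decreases by at least $w_k/3$.

Initially $\mathcal P\le\ln6\sum_kw_kD_k$. While the localizer is alive, Jensen's inequality on the inscribed cubes gives $\mathcal P\ge\ln(2r)\sum_kw_kD_k$. All updates except the last therefore have total charge at most $3\ln(3/r)\sum_kw_kD_k$. The last adds at most $\max_kw_k$. □

#### Proof of Theorem 4

*Proof* The index $i$ in Algorithm 2 exists by the definition of the dual set $\mathcal Z$. A dual update meets the condition of Lemma 10 because $\ell_i(y)\ge\alpha_is_i$. A primal update does so because $c(y)\ge f_i(y)-\zeta>s_i$.

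*Cost.* A dual update costs one query, and the dual dimension is $\sum_i(d_i+2)\le3\mathcal C$. A primal update in block $k$ costs $O(2^k)$ expected queries by Lemma 7. Moreover,

$$\sum_k2^k\big(|\mathcal I_k|+|U_k|\big)\le2\sum_id_i+4\sum_j\max_{i:j\in S_i}d_i\le4\mathcal C .$$

Thus one test costs $O(\mathcal C\ln(2nd/\delta))$ expected queries.

*Correctness of line 2.* Suppose $F(x^*)\le\nu-\delta$. The point with coordinates $x^*$ and $s_i=f_i(x^*)+\delta$ belongs to $P$. It satisfies each primal cut with slack at least $\delta\ge r(d+1)$. Cut slopes are bounded by one in each coordinate, so this point keeps the primal localizer alive.

*Correctness of line 3.* The set $\Theta_i$ contains every supporting affine function of $f_i$ at a point of $X$. Hence $u_i\ge f_i$ on $X$. We claim that $\min_X\Psi(x,u(x))<\nu+\delta$ if line 3 is reached.

Otherwise, Assumption 3 gives $\max_i(u_i(x)-s_i)\ge\delta$ for every $(x,s)\in P$. The set of tuples $(\alpha_i,\alpha_i\ell_i)_i$, with $\alpha$ in the probability simplex and $\ell_i\in\Theta_i$, is compact and convex. By minimax, one such tuple satisfies

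$$\sum_i\alpha_i\big(\ell_i(x)-s_i\big)\ge\delta\qquad\text{on }P .$$

Thus $(\alpha_i,\alpha_i\ell_i-\delta/n)_i$ belongs to the dual set $\mathcal Z$, and its coordinates have magnitude at most $5/2$. At any pair $(y,s_i)$ that produced a dual cut,

$$\alpha_i\ell_i(y)-\delta/n-\alpha_is_i\le\zeta-\delta/n=-3\zeta .$$

Changing each coordinate of the block by at most $r$ changes this expression by at most $r(d+3)=\zeta$. The dual localizer would still be alive, a contradiction. The output therefore satisfies $F(x)<\nu+\delta$.

*Bisection.* Let $\Psi_0=\min_X\Psi(x,0)$. We start with the lower bound $\Psi_0-1$ and a point of value at most $\Psi_0+1$. Testing the midpoint reduces a bracket of width $w$ to one of width at most $w/2+\delta$. With $\delta=\epsilon/4$, $O(\ln(2/\epsilon))$ tests suffice. Undoing the normalization proves the theorem. □

#### Proof of Corollary 5

*Proof* Keep the normalization, and put $\eta=\epsilon/(4d)$ and $M=4nd/(\eta\beta)$. For each component, explore a balanced binary partition tree of the coordinates. At a node $J$, draw a standard Gaussian vector $v$ supported on $J$. Discard $J$ if $f_i(Mv)=f_i(-Mv)=0$, and otherwise explore its children. Let $S_i'$ be the set of retained leaves.

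Every retained node meets $S_i$. Hence $S_i'\subseteq S_i$, and the search costs $O(d_i\ln2d)$ queries.

Suppose some subgradient $g$ at a point of $B(1)$ has $\|g_J\|>\eta$, and fix one such $g$. If $J$ is discarded, the subgradient inequality gives $|\langle g,v\rangle|\le2/M$. This has probability at most $2/(M\eta)$. There are at most $2nd$ nodes in all, so with probability at least $1-\beta$ no such node is discarded.

On that event, setting the coordinates outside $S_i'$ to zero changes $f_i$ by at most $\epsilon/4$ on $B(1)$. By Assumption 3, the objective changes by at most $\epsilon/4$. Apply Theorem 4 to the restricted functions with accuracy $\epsilon/2$, absorbing constant components into $\Psi$. Replacing $S_i$ by $S_i'$ does not increase (2). □

### Lower Bounds

Throughout this part, "polynomial" means bounded by an absolute power of $2nd$.

Assign each used coordinate $j$ to a component $i(j)$ of largest $d_i$ among those containing it. Split the used coordinates into sets $A$ and $B$, and write $v=x_A$ and $w=x_B$. Put $A_i=\{j\in A:i(j)=i\}$ and

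$$N=\sum_i(1+|A_i|)\,|B\cap S_i| .$$

For a uniformly random split,

$$\mathbb EN=\frac12\sum_id_i+\frac14\sum_{j\text{ used}}(d_{i(j)}-1)\ge\frac{\mathcal C}4 .$$

Fix a split with $N\ge\mathcal C/4$.

Let $J_i=A_i\cup\{0_i\}$, where $0_i$ is an extra label with the convention $v_{0_i}=0$. For each $j\in J_i$, draw a vector $Z_j$ supported on $B\cap S_i$. All $N$ entries are independent standard Gaussians conditioned to lie in $[-2N,2N]$. The joint conditioning event has probability at least $1/2$. Define

$$g_i(x)=\max_{j\in J_i}\big\{v_j+\langle Z_j,w\rangle\big\}-\frac1{|J_i|}\sum_{j\in J_i}v_j,$$

$$\bar Z_i=\frac1{|J_i|}\sum_{j\in J_i}Z_j,\qquad w^*=-\frac1n\sum_i\bar Z_i .$$

Each $g_i$ is convex and depends only on $x_{S_i}$.

**Lemma 11** *There is $\gamma\in(0,1)$, with $1/\gamma$ polynomial, such that any guess $\hat w$ based on $q\le N/2$ adaptive value queries to the $g_i$ satisfies*

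$$\Pr\big(\|\hat w-w^*\|<\gamma\big)\le\frac1{10N}.$$

*Proof* Fix the algorithm's random seed. Strengthen the oracle so that it returns the first maximizing label $j$ and the number $\langle Z_j,w\rangle$. There are at most $(d+1)^q$ label sequences.

Fix one label sequence, and consider a run that uses these labels whether or not they maximize. Under the unconditioned Gaussian law, this run makes $q$ adaptive linear measurements, each on a single vector $Z_j$. Given its answers, the $Z_j$ are independent Gaussians on affine subspaces, with identity covariance along those subspaces. Their total dimension is at least $N-q$.

Given the answers, the conditions that the labels are correct and the entries lie in $[-2N,2N]$ are linear inequalities. Each involves only one $Z_j$. Therefore, given the true transcript, the $Z_j$ are independent and log-concave.

Let $\hat Z$ be the posterior mean of the full vector $Z\in\mathbb R^N$, defined arbitrarily on impossible transcripts. Put $s=1/(80N(d+1))$. In each fixed-label Gaussian run, the probability of $\|Z-\hat Z\|\le s$ is at most $s^{N-q}$. Since $N-q\ge\max\{q,1\}$, a union bound gives

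$$\Pr\big(\|Z-\hat Z\|\le s\big)\le2(d+1)^qs^{N-q}\le2(d+1)s .$$

Let $\Sigma$ be the trace of the posterior covariance of $Z$. If $\Sigma\le s^2/2$, the preceding event has conditional probability at least $1/2$. Hence

$$\Pr(\Sigma\le s^2/2)\le4(d+1)s=\frac1{20N}.$$

By conditional independence, the posterior covariance of $w^*$ has trace at least $\Sigma/(n(d+1))^2$. If $\Sigma>s^2/2$, some coordinate of $w^*$ therefore has standard deviation at least $s/(\sqrt2\,n(d+1)^{3/2})$. Take

$$\gamma=\frac{s}{60Nn(d+1)^{3/2}} .$$

By (F2), the guess then succeeds with conditional probability at most $1/(20N)$. Adding the two probabilities proves the lemma. □

#### Proof of Theorem 6

*Proof* Say that a point *hits* if $\|w-w^*\|<\gamma$, and treat the output as a final query. By Lemma 11, a hit occurs among the first $\lfloor N/2\rfloor+1$ queries with probability at most $1/10$.

**One scale.** Let $T=2N\sqrt d+1$, so that $\|w^*\|\le T-1$. Define the Huber function

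$$\omega(w)=\begin{cases}\|w\|^2/2,&\|w\|\le T,\\ T\|w\|-T^2/2,&\|w\|>T.\end{cases}$$

Put $\phi_i=g_i+\omega$ and $\xi_j=v_j+\langle Z_j,w\rangle$. Then $\phi_i=\Lambda_i+E_i$, where

$$\Lambda_i(x)=\langle\bar Z_i+w^*,w\rangle-\tfrac12\|w^*\|^2,$$

$$E_i(x)=\Big[\max_{j\in J_i}\xi_j-\frac1{|J_i|}\sum_{j\in J_i}\xi_j\Big]+\big[\omega(w)-\omega(w^*)-\langle w^*,w-w^*\rangle\big].$$

The average $\bar\Lambda$ of the $\Lambda_i$ is constant. Both brackets are nonnegative. They vanish at the point $x^*$ with $w=w^*$, unused coordinates zero, and

$$v_j^*=\langle Z_{0_i}-Z_j,w^*\rangle\qquad(j\in A_i).$$

Thus $x^*$ minimizes the average $\bar\phi$. Choose a polynomial $M\ge2$ that bounds $T$, $\|x^*\|$, and the Lipschitz constants of $g_i$, $\phi_i$ and $\Lambda_i$ for every realization.

At a point that does not hit, convexity of the second bracket gives

$$E_i(x)\ge\tfrac\gamma2\|w-w^*\|\ge\tfrac12\gamma^2.\tag{S6}$$

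For part (a), take $f_i=g_i$, and let $h$ be $\omega$ plus the indicator of $B(2M)$. Any output with error below $\gamma^2/2$ hits. With probability at least $2/3-1/10$, the algorithm therefore makes at least $N/2$ queries. Rescaling to the prescribed $G$ and $R$ proves (a).

**Nested scales.** Now take the dense pattern and write $T_i=A_i\cup B$. For $j\in A_i$, the first bracket gives $|\xi_j-\xi_{0_i}|\le(d+1)E_i$. Consequently,

$$|v_j-v_j^*|\le(d+1)E_i+2M\|w-w^*\| .$$

Together with (S6), this yields a number $\sigma\le1/(2M)$, with $1/\sigma$ polynomial, such that every point that does not hit satisfies

$$E_i(x)\ge\sigma\big(1+\|(x-x^*)_{T_i}\|\big).\tag{S7}$$

Set $a=\sigma/(16M^2)$ and $\beta=\sigma a/(2M)$. The depth-one instance is $(\phi_i)$. Given an independent instance $(\phi'_i)$ of depth $k-1$, define the instance of depth $k$ by

$$\tilde\phi_i(x)=\Lambda_i(x)+\max\Big\{E_i(x),\ \frac\sigma2+\beta\,\phi_i'\Big(\frac{x-x^*}a\Big)\Big\}.\tag{S8}$$

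By induction, each component is convex, is $2M$-Lipschitz, depends only on $x_{T_i}$, and has value in $[0,1]$ at the origin. Indeed, the second entry of the maximum is $\sigma$-Lipschitz and is at most $\sigma(1+\|(x-x^*)_{T_i}\|)$. By (S7), it also follows that $\tilde\phi_i(x)=\phi_i(x)$ whenever $x$ does not hit.

On the ball $\|x-x^*\|\le2Ma$, we have $E_i\le4M^2a=\sigma/4$. On the same ball, the second entry lies in $[\sigma/4,3\sigma/4]$, because $\beta(1+4M^2)\le\sigma/4$. The second entry therefore attains the maximum there for every $i$.

Write $\tilde F$ and $F'$ for the averages of the $\tilde\phi_i$ and the $\phi_i'$. Inductively, $F'$ has a global minimizer $z^*\in B(2M)$. By the preceding paragraph and (S8), the point $x^*+az^*\in B(2M)$ minimizes $\tilde F$, and

$$\tilde F(x)-\min\tilde F\ge\beta\Big[F'\Big(\frac{x-x^*}a\Big)-\min F'\Big].$$

Moreover, $\min\tilde F\le\bar\Lambda+3\sigma/4$, whereas $\tilde F\ge\bar\Lambda+\sigma$ at points that do not hit. It follows by induction that an output with error below $\beta^{k-1}\sigma/4$ hits at all $k$ levels, each in its own rescaled coordinates.

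**Counting queries.** Phase 1 begins with the first query. Phase $l$ ends just before the first query, from its beginning onward, that hits at level $l$. That query begins phase $l+1$.

All answers before phase $l$ depend only on the data of earlier levels. Condition on those data and on the algorithm's seed. The level-$l$ vectors still have their original law. During phase $l$, each answer can be computed from one value of the level-$l$ function $g_i$. By Lemma 11, the phase ends after fewer than $N/2$ queries with probability at most $1/10$.

By Markov's inequality, at least half of the $k$ phases end this early with probability at most $1/5$. A successful run completes every phase. Hence, with probability at least $2/3-1/5$, the algorithm makes at least $kN/4$ queries.

Take $h$ to be the indicator of $B(2M)$. The instance has Lipschitz constant $2M$ and domain diameter $4M$. After rescaling, the argument applies whenever

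$$\frac\epsilon{GR}<\frac{\beta^{k-1}\sigma}{32M^2}.$$

Since $M$, $1/\sigma$ and $1/\beta$ are polynomial, we may take $k=\lfloor\ln(GR/\epsilon)/(C\ln(2nd))\rfloor$ for a sufficiently large absolute $C$. Finally, $N\ge d(n+d)/4$. Averaging over the random instance proves (b). □
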